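# Impute-then-Regress with Missing Data: A Short Proof of the Asymptotic Prediction Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Missing covariates are often filled in before a predictive model is trained. Bertsimas, Delarue, and Pauphilet identified the prediction rule to which such a pipeline converges when one covariate is imputed by a function of the others. We give a short proof of their theorem. We condition on the missingness indicator and obtain the mixing weight from one linear equation, which says that the posterior probability of missingness averages to the prior. The argument needs no densities and does not separate discrete from continuous covariates. It holds for every joint distribution with an integrable response.

## 1 Introduction

Many datasets have incomplete records. For statistical inference, the usual treatment relies on entries being missing at random (MAR; Rubin, 1976). For prediction, a common approach is *impute-then-regress*: complete the data by some rule, then run an ordinary learning algorithm on the result.

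Several works describe what this approach learns from infinite data. Josse et al. (2024) prove that constant imputation of a continuous covariate is consistent under MAR. Le Morvan et al. (2021) prove consistency for generic smooth imputation rules when the covariates have a density. Bertsimas et al. (2024, Theorem 2.1) compute the limiting predictor for any deterministic imputation of one covariate, whether or not that predictor is optimal.

This paper gives a simpler proof of the last result. The original proof computes the joint density of the response and the imputed covariate. We only compute the conditional mean of one binary variable, the missingness indicator.

We proceed in three parts:

- Section 2 states the theorem, explains the argument, and relates it to earlier proofs. It also records the excess risk of imputation as a by-product.
- Section 3 discusses the scope of the argument.
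- Appendix A contains the complete proof of the theorem, and Appendix B that of the risk formula.

**Notation.** Random variables are uppercase, their values are lowercase, and vectors are bold. We write $\mathbf 1_E$ for the indicator of an event $E$, and $\mathbb E[U;E]$ for $\mathbb E[U\mathbf 1_E]$. All functions are Borel measurable, and identities between random variables hold almost surely.

## 2 Limiting Predictor with Generic Imputation Rules

### 2.1 Setting

Let $Y$ be an integrable response and $\mathbf X=(X_1,\mathbf Z)\in\mathbb R^d$ a vector of covariates. The covariates $\mathbf Z=\mathbf X_{2:d}$ are always observed. The indicator $M$ equals $1$ if $X_1$ is missing and $0$ otherwise. The joint law of $(\mathbf X,M,Y)$ is arbitrary.

Given an imputation rule $\mu:\mathbb R^{d-1}\to\mathbb R$, the imputed vector is

$$
\mathbf W=(W_1,\mathbf Z)=\begin{cases}\mathbf X&\text{if }M=0,\\ (\mu(\mathbf Z),\mathbf Z)&\text{if }M=1.\end{cases}
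$$

Bertsimas et al. (2024) write $M_1$ and $\mathbf X^\mu$ for our $M$ and $\mathbf W$.

The Bayes-optimal predictor uses one regression function for each value of $M$:

$$
f_0(\mathbf x)=\mathbb E[Y\mid \mathbf X=\mathbf x,M=0],\qquad f_1(\mathbf z)=\mathbb E[Y\mid \mathbf Z=\mathbf z,M=1].
$$

By definition, these are real-valued functions such that, for all Borel sets $A$ and $B$,

$$
\mathbb E[Y-f_0(\mathbf X);\,M=0,\mathbf X\in A]=0,\qquad \mathbb E[Y-f_1(\mathbf Z);\,M=1,\mathbf Z\in B]=0. \tag{1}
$$

We fix any such pair of functions.

A learning algorithm is *universally consistent* if, when trained on i.i.d. copies of any fully observed pair $(\mathbf V,Y)$, its output converges to the regression function $\mathbb E[Y\mid\mathbf V=\cdot\,]$. The mode of convergence plays no role below. The conclusion holds in whichever sense the algorithm is consistent, for instance almost everywhere or in mean square.

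### 2.2 Asymptotic prediction rule

Define

- $\eta(\mathbf z)=\mathbb P(M=1\mid \mathbf Z=\mathbf z)$, the probability that $X_1$ is missing;
- $p_\mu(\mathbf z)=\mathbb P(X_1=\mu(\mathbf Z),M=0\mid \mathbf Z=\mathbf z)$, the probability that $X_1$ is observed and coincides with the imputed value;
- $\alpha(\mathbf z)=\eta(\mathbf z)/(\eta(\mathbf z)+p_\mu(\mathbf z))$, with the convention $0/0=0$.

**Theorem 2.1** (Bertsimas et al., 2024). *A universally consistent algorithm trained on $\mu$-imputed i.i.d. data converges to a prediction rule equal, for almost every $\mathbf x=(x_1,\mathbf z)$, to*

$$
f_\mu(\mathbf x)=\begin{cases} f_0(\mathbf x)&\text{if }x_1\ne\mu(\mathbf z),\\[2pt] \alpha(\mathbf z)\,f_1(\mathbf z)+(1-\alpha(\mathbf z))\,f_0(\mu(\mathbf z),\mathbf z)&\text{if }x_1=\mu(\mathbf z).\end{cases}
$$

*In the second case, $\alpha(\mathbf z)$ is the posterior probability $\mathbb P(M=1\mid W_1=\mu(\mathbf z),\mathbf Z=\mathbf z)$.*

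As for any regression function, "almost every" refers to the law of the algorithm's input, here $\mathbf W$.

The proof, in Appendix A, has two steps. First, whatever $\mathbf W$ is, the prediction is an average of $f_1$ and $f_0$ with weight $\mathbb P(M=1\mid\mathbf W)$ on $f_1$. Second, this weight vanishes off the graph of $\mu$, and the graph has exactly one point above each $\mathbf z$. Given $\mathbf Z=\mathbf z$, the weight therefore equals some number $a$ with probability $\eta+p_\mu$ and is zero otherwise. Its mean must be $\eta$, so

$$
\eta=a\,(\eta+p_\mu).
$$

To our knowledge, the only earlier proof of the full statement is that of Bertsimas et al. (2024, Appendix A). It fixes $\mathbf z$ and writes down joint densities for $(X_1,M,W_1)$ and $(Y,X_1,M,W_1)$. It then marginalizes both, integrates against $y$, and evaluates the resulting ratio separately for continuous and discrete covariates. The case distinction arises because imputation adds an atom to a distribution that may otherwise be continuous. Our proof uses none of these steps, and it never integrates over the unobserved value of $X_1$.

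The related results of Josse et al. (2024) and Le Morvan et al. (2021) rely, respectively, on limits over shrinking balls and on Thom's transversality theorem. Both assume that $\mathbf X$ has a density, which forces $p_\mu=0$, so the nontrivial mixture in Theorem 2.1 does not arise there.

Our ingredients are known. Bertsimas et al. (2024) offer the mixture with a posterior weight as the intuition for their formula, and we turn that intuition into the proof. Splitting the Bayes predictor by missingness pattern is standard (e.g., Ayme et al., 2022, Section 2.2). The observation that imputed points lie on a graph is central to Le Morvan et al. (2021). Our second step is a form of Bayes' rule, which we derive directly.

### 2.3 Discussion

The same two steps give the exact price of discarding the missingness indicator. Let $\Delta(\mathbf z)=f_1(\mathbf z)-f_0(\mu(\mathbf z),\mathbf z)$.

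**Corollary 2.2.** *If $\mathbb E[Y^2]<\infty$, the mean squared error of $f_\mu(\mathbf W)$ exceeds that of the Bayes-optimal predictor by*

$$
\mathbb E\big[\alpha(\mathbf Z)\,p_\mu(\mathbf Z)\,\Delta(\mathbf Z)^2\big].
$$

Wherever $X_1$ can be missing, that is, wherever $\eta(\mathbf z)>0$, the integrand vanishes if and only if $\alpha(\mathbf z)=1$ or $\Delta(\mathbf z)=0$. This recovers the optimality criterion of Bertsimas et al. (2024, Corollary 2.2).

## 3 Discussion

**Assumptions on the data.** The proof uses only the integrability of $Y$ and the measurability of $\mu$, both of which are implicit in the original statement. The missingness mechanism is unrestricted. Covariates that are neither discrete nor continuous, such as a zero-inflated measurement imputed by zero, need no additional argument.

**Several missing covariates.** The proof does not use the fact that $X_1$ is a scalar, so it applies verbatim to a block of covariates that go missing together. For general missingness patterns, which Theorem 2.1 does not address, the first step still gives a mixture over patterns. The second step no longer reduces to one equation, because several graphs can overlap.

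**Finite samples.** As in the original theorem, $\mu$ is a fixed function and the conclusion is asymptotic. We make no claim about rates of convergence or about rules re-estimated as the sample grows.

## References

Ayme, A., Boyer, C., Dieuleveut, A., and Scornet, E. Minimax rate of consistency for linear models with missing values. arXiv:2202.01463, 2022.

Bertsimas, D., Delarue, A., and Pauphilet, J. Simple imputation rules for prediction with missing data: Theoretical guarantees vs. empirical performance. *Transactions on Machine Learning Research*, 2024. Numbering follows arXiv:2104.03158.

Durrett, R. *Probability: Theory and Examples*. Cambridge University Press, 5th edition, 2019.

Josse, J., Chen, J. M., Prost, N., Varoquaux, G., and Scornet, E. On the consistency of supervised learning with missing values. *Statistical Papers*, 2024. arXiv:1902.06931.

Le Morvan, M., Josse, J., Scornet, E., and Varoquaux, G. What's a good imputation to predict with missing values? In *Advances in Neural Information Processing Systems*, 2021. arXiv:2106.00311.

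Rubin, D. B. Inference and missing data. *Biometrika*, 63(3):581–592, 1976.

## A Proof of Theorem 2.1

We use two basic rules of conditional expectation, valid for integrable $U$ (Durrett, 2019, Section 4.1):

- $\mathbb E[\,\mathbb E[U\mid V]\mid V']=\mathbb E[U\mid V']$ if $V'$ is a function of $V$;
- $\mathbb E[h(V)U\mid V]=h(V)\,\mathbb E[U\mid V]$ if $h(V)U$ is integrable.

*Proof.* The algorithm is trained on i.i.d. copies of $(\mathbf W,Y)$, so its limit is the regression function of $Y$ on $\mathbf W$. Write $\mathbb E[M\mid\mathbf W]=\pi(\mathbf W)$, with $\pi:\mathbb R^d\to[0,1]$.

*Step 1: the mixture.* Every event determined by $(\mathbf W,M)$ has the form $\{M=0,\mathbf X\in A\}\cup\{M=1,\mathbf Z\in B\}$. Since $\mathbf W=\mathbf X$ when $M=0$, the definition (1) says that

$$
\mathbb E[Y\mid\mathbf W,M]=M f_1(\mathbf Z)+(1-M)f_0(\mathbf W), \tag{2}
$$

with both terms integrable. As $\mathbf Z$ is part of $\mathbf W$, conditioning (2) on $\mathbf W$ gives

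$$
\mathbb E[Y\mid\mathbf W]=\pi(\mathbf W)f_1(\mathbf Z)+(1-\pi(\mathbf W))f_0(\mathbf W). \tag{3}
$$

*Step 2: the weight.* Let

$$
I=\mathbf 1_{\{W_1=\mu(\mathbf Z)\}}=M+\mathbf 1_{\{X_1=\mu(\mathbf Z),\,M=0\}},
$$

so that $\mathbb E[I\mid\mathbf Z]=\eta(\mathbf Z)+p_\mu(\mathbf Z)$. Since $M=IM$ and $I$ is a function of $\mathbf W$,

$$
\pi(\mathbf W)=I\,\pi(\mathbf W)=I\,\pi(\mu(\mathbf Z),\mathbf Z). \tag{4}
$$

Conditioning (4) on $\mathbf Z$ gives

$$
\eta(\mathbf Z)=\big(\eta(\mathbf Z)+p_\mu(\mathbf Z)\big)\,\pi(\mu(\mathbf Z),\mathbf Z).
$$

Hence $\pi(\mu(\mathbf Z),\mathbf Z)=\alpha(\mathbf Z)$ outside the event $\{\mathbb E[I\mid\mathbf Z]=0\}$. On that event the nonnegative variable $I$ has integral zero, so it vanishes. Thus (4) reads

$$
\pi(\mathbf W)=I\,\alpha(\mathbf Z). \tag{5}
$$

This identifies $\alpha$ as the claimed posterior probability. Substituting (5) into (3) gives $\mathbb E[Y\mid\mathbf W]=f_\mu(\mathbf W)$. $\square$

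## B Proof of Corollary 2.2

*Proof.* Let $Y^*$ denote the Bayes-optimal prediction (2). The residual $Y-Y^*$ is orthogonal to every square-integrable function of $(\mathbf W,M)$, so the excess risk is $\mathbb E[(Y^*-f_\mu(\mathbf W))^2]$. We omit the argument $\mathbf Z$ from $\alpha$, $\eta$, $p_\mu$, and $\Delta$. By (2), (3), and (5),

$$
Y^*-f_\mu(\mathbf W)=(M-I\alpha)\big(f_1(\mathbf Z)-f_0(\mathbf W)\big)=(M-I\alpha)\,\Delta,
$$

where the last equality holds because $M-I\alpha=0$ unless $\mathbf W=(\mu(\mathbf Z),\mathbf Z)$. Using $IM=M$ and $\alpha(\eta+p_\mu)=\eta$, we get

$$
\mathbb E[(M-I\alpha)^2\mid\mathbf Z]=\eta-2\alpha\eta+\alpha^2(\eta+p_\mu)=\eta-\alpha\eta=\alpha p_\mu .
$$

Multiplying by $\Delta^2$ and taking expectations gives the result. $\square$
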